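\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Open Common-Value Block Auctions Need Not Unravel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In MEV-Boost, builders bid in public for a block whose value moves with off-chain prices. Pai and Resnick (2023) showed that one fast bidder, who sees the other bids and a fresher price, can drive the revenue of this auction to zero. A sealed first-price auction stops the collapse, but leaves the fast bidder a rent that does not fall with the number of slow rivals.

We show that an open auction can remove almost all of this rent when the block has a pure common value $v$ with $\E[v\log v]<\infty$. The seller issues lottery tickets and charges the winner a power of the number issued. With one fast bidder and $n$ slow bidders (or a Poisson number with mean $n$), every equilibrium loses $O(1/\sqrt n)$ of the value, under rules that depend only on $n$. With Poisson turnout we prove two further results. The rate survives arbitrary behavior by any number of fast bidders, provided that they do not deter every order, however small, while tickets are profitable. The rate is also optimal: if the value is uncertain and a fast bidder may appear, no anonymous one-round mechanism with free identities and no deficit has an equilibrium that improves on it.
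\end{abstract}
\maketitle

\section{Introduction}

An Ethereum proposer who uses MEV-Boost sells the right to build the next block in an open auction. Much of the value of that right comes from arbitrage against centralized exchanges, and so it changes from one millisecond to the next. A builder with a faster connection can leave its bid until later. By then it has seen a newer price, and it has also seen what everybody else bid.

A slow builder is in the position of someone who mails a written offer for a painting, knowing that a dealer will read the offer, inspect the painting, and then decide whether to pay a dollar more. The offer is accepted only when the painting is worth less. \citet[Section 3.1]{PR} show that slow bidders therefore bid nothing and the auction unravels. In their candlestick model, revenue is positive only because the fast bidder sometimes misses the deadline.

The usual remedy is secrecy, and unraveling is one of the arguments for building bid hiding into consensus protocols \citep{GNR}. But secrecy is only a partial cure. Building on \citet{EMW}, \citet{MPR} show that a fast bidder in a sealed first-price auction with no reserve earns $\E(v-v')^+$, where $v$ and $v'$ are independent draws of the value. It earns this against one slow rival or a million.\footnote{\citet{MPS} study last-look advantages when block auctions compete with each other. \citet{HPZ} develop a general theory of mechanisms whose messages leak, with auction applications to independent types.}

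How much of the fast bidder's advantage is forced by the environment, and how much is due to the auction format? We answer this for a pure common value and a seller who cannot hide bids, cannot tell fast bids from slow ones, and cannot stop a bidder from using many names. Our \emph{ticket auction} lets anyone take any number of lottery tickets. The holder of the winning ticket must buy the block, at a price that rises steeply with the number of tickets taken. A fast bidder with good news can no longer displace the slow bidders by paying a penny more. It can only dilute them, and a little dilution raises the price a lot.

We study this auction in two models. The first is the candlestick model itself. With $n$ slow bidders, or a Poisson number with mean $n$, a suitably tuned ticket auction loses $O(1/\sqrt n)$ of the value in every equilibrium, as long as $\E[v\log v]$ is finite (Theorem~\ref{thm:one} and Proposition~\ref{prop:rate}). In the second model the slow bidders have Poisson turnout and still bid once, but may hold private signals. The fast side is essentially unrestricted: any number of bidders, with any information and any revision opportunities, who may collude or make threats. The same rate holds unless they can deter even the smallest order for a profitable ticket (Theorem~\ref{thm:many}).

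We then return to the candlestick model and show that, with Poisson turnout, the rate cannot be beaten. Whenever the value is uncertain and the fast bidder has a chance to act, a loss of order $1/\sqrt n$ occurs in every equilibrium of every anonymous one-round mechanism with free identities and no deficit (Theorem~\ref{thm:lower}).

Several ingredients have precedents. The ticket auction is a proportional auction in the sense of \citet{BD}, and its linear case is essentially the contest of \citet{Tullock}.\footnote{Tullock rules have also been studied as a way to disperse block production; see \emph{Sybil-Proof Allocation Mechanisms for Block-Production Rights}, arXiv:2612.21054.} \citet{Du} showed that a common value can be extracted asymptotically under any information structure, and \citet{BD} obtained the optimal rate $1/\sqrt n$. The device of summing small upward deviations, used in Theorem~\ref{thm:one}, comes from this literature. Their bidders move simultaneously and have fixed identities. Here a deviation is seen and answered by a better informed rival, which is what causes unraveling, and our task is to control that answer. For Theorem~\ref{thm:many} we use a deviation that is hard to see: a slow bidder poses as two slow bidders. This draws on the Poisson games of \citet{Myerson}, and on the idea that noise protects small players from retaliation \citep{LP}. In Theorem~\ref{thm:lower} it is the fast bidder who hides in the crowd, as the insider does in \citet{Kyle}. \citet{PMSM} use a related false-name deviation to characterize dominant-strategy mechanisms with private values.

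Taken together, the results say that slow bidders, who do nothing to discipline a fast bidder in the English auction, can take away nearly all of its rent under a different pricing rule.

\section{One Fast Bidder}\label{sec:one}

A single object has a common value $v>0$ with mean $v_0$. Bidders are risk neutral. Throughout we assume that
\[
H=\E\left[\frac{v}{v_0}\log\frac{v}{v_0}\right]<\infty .
\]
In the leading example $v$ is lognormal and $\log v$ has variance $\sigma^2$, so that $H=\sigma^2/2$. We write $\|X\|_c=(\E X^c)^{1/c}$ for $X\geq0$ and $c>0$. The seller's \emph{loss} $L$ is $v_0$ minus expected revenue.

The timing is that of the candlestick model of \citet[Section 3.2]{PR}, except that turnout may be random:
\begin{enumerate}
\item A random set of $N$ slow bidders is present, independently of $v$. Each knows only that it is present. They bid simultaneously.
\item With probability $p\in[0,1]$, independently of everything else, a fast bidder observes $v$ and the slow bids, and then bids.
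\end{enumerate}
In an equilibrium each slow bidder best responds, the fast bidder best responds to every $v$ and every set of slow bids, and expected payments are finite. When $N$ is Poisson, all slow bidders use the same mixed strategy, as is standard \citep{Myerson}.

The \emph{ticket auction} with exponent $a\geq1$ and reserve $r>0$ has the following rules:
\begin{enumerate}
\item Bidders order any nonnegative real quantities of tickets, under any number of names. Orders are public and binding.
\item Let $S$ be the larger of $1$ and the total quantity ordered. A bidder with $q$ tickets wins with probability $q/S$.
\item The winner pays $P=rS^a$. Nobody else pays.
\end{enumerate}
Every ticket thus earns the same amount, no matter who ordered it or when, namely
\[
g=\frac{v-P}{S}.
\]
The object can go unsold only when $P=r$, so expected revenue is at least $\E P-r$.

We solve backwards. Let $Q$ be the slow bidders' total order, and let $x=Q/S$ be the probability that one of them wins.

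\begin{lemma}\label{lem:fast}
If the fast bidder gets to bid, then
\[
S=\max\{1,\,Q,\,h_v^{-1}(Q)\},\qquad\text{where}\quad h_v(s)=s\cdot\frac{a r s^a}{v+(a-1)rs^a}.
\]
Whether or not it gets to bid, $S$ is continuous in $Q$, the share $x$ is nondecreasing in $Q$, and $S>\max\{1,Q\}$ only if $P\leq v$.
\end{lemma}

\begin{proof}
The ratio $h_v(s)/s$ is increasing, so $h_v$ is an increasing continuous bijection of $[0,\infty)$. Also, for $s>0$, $h_v(s)\geq s$ exactly when $rs^a\geq v$. Let $S_0=\max\{1,Q\}$.

If $v\leq rS_0^a$, then raising $S$ above $S_0$ loses money. So $S=S_0$, which agrees with the formula because $h_v(S_0)\geq S_0\geq Q$.

If $v>rS_0^a$, the fast bidder brings the total to at least $1$, since doing so does not move the price. It therefore maximizes $(1-Q/S)(v-rS^a)$ over $S\geq S_0$. The derivative in $\log S$ is
\begin{equation}\label{eq:foc}
x(v-P)-(1-x)aP=\frac{v+(a-1)P}{S}\,\bigl(Q-h_v(S)\bigr),
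\end{equation}
which gives the formula. Hence $x=\min\{Q,1,Q/h_v^{-1}(Q)\}$ for $Q>0$, and each of the three terms is nondecreasing. If the fast bidder does not get to bid, then $S=S_0$ and $x=\min\{Q,1\}$. The last claim holds because the fast bidder never chooses a negative payoff.
\end{proof}

\begin{observation}\label{obs:exist}
If $N$ is constant or Poisson, the ticket auction has a symmetric equilibrium.
\end{observation}

\begin{proof}
By Lemma~\ref{lem:fast}, $g\leq(v-rS_0^a)/S_0$. So an order above $\bar q=\max\{1,(v_0/r)^{1/a}\}$ has negative expected payoff, and we may restrict orders to $[0,\bar q]$. Then $|g|\leq 2v+r(1+N\bar q)^a$, and $g$ is continuous in $Q$. By dominated convergence, a slow bidder's payoff is jointly continuous in its own order and the common mixed strategy of the others, with the weak topology. The Kakutani--Fan--Glicksberg theorem gives a fixed point of the best response correspondence.
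\end{proof}

In the English auction, the fast bidder's response wipes out the profit on a slow bid. The next lemma bounds the damage in the ticket auction. Let $J=Qg=x(v-P)$ be the slow bidders' total payoff. Fix $v$ and whether the fast bidder gets to bid, and use primes for the outcome when $Q$ is replaced by $Q'=Q+\eta$, with $\eta>0$.

\begin{lemma}\label{lem:impact}
$J'-J\geq-a\eta P'/S'$.
\end{lemma}

\begin{proof}
Suppose that $v\geq P$. Since $x'\geq x$,
\[
J'-J=(x'-x)(v-P)-x'(P'-P)\geq-x'(P'-P).
\]
The inequality $x'\geq x$ also says that $S/S'\geq Q/Q'$. So $P/P'\geq(Q/Q')^a\geq1-a\eta/Q'$, and $x'(P'-P)\leq a\eta P'/S'$.

Suppose instead that $v<P$. Then the fast bidder orders nothing at $Q$ or at any larger total. On that range $J=v\min\{Q,1\}-r\max\{Q,Q^a\}$. The first term is nondecreasing. Up to $Q'$, the slope of $r\max\{Q,Q^a\}$ is at most $ar(S')^{a-1}=aP'/S'$.
\end{proof}

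\begin{theorem}\label{thm:one}
Suppose that $\E N^a<\infty$, and let $A=(N-1)^+$ and $\rho=a/(a+1)$. For every $p$, every equilibrium of the ticket auction has expected revenue at least
\[
\frac{\|A\|_\rho}{\|A+a\|_a}\,\|v\|_\rho-r .
\]
\end{theorem}

\begin{proof}
No slow bidder gains in expectation by adding $\eta\in(0,1]$ to its order $q_i$. Whichever bidder does so, the total becomes $Q+\eta$. When $N\geq1$, the sum of these unilateral gains over the bidders who are present is
\[
\sum_i\bigl[(q_i+\eta)g'-q_ig\bigr]=(N-1)\eta g'+J'-J\geq\eta\,\frac{Av-(A+a)P'}{S'},
\]
by Lemma~\ref{lem:impact}. When $N=0$ the sum is zero and the right side is negative. Since $rQ^a\leq P$ and $P'\leq v+r(Q+1)^a$, the prices $P'$ are dominated by one integrable random variable. H\"older's inequality then shows that all the terms above are integrable.

Let $\theta=1/a$, so that $1/S'=(r/P')^\theta$. Taking expectations and using H\"older's inequality,
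\[
\E\bigl[Av(P')^{-\theta}\bigr]\leq\E\bigl[(A+a)(P')^{1-\theta}\bigr]\leq\|A+a\|_a\,(\E P')^{1-\theta}.
\]
Next, $(Av)^\rho=(Av(P')^{-\theta})^\rho(P')^{1-\rho}$ and $(1-\rho)/\rho=\theta$. A second use of H\"older's inequality gives
\[
\|Av\|_\rho\leq\E\bigl[Av(P')^{-\theta}\bigr](\E P')^{\theta}\leq\|A+a\|_a\,\E P'.
\]
By independence, $\|Av\|_\rho=\|A\|_\rho\|v\|_\rho$. Finally, $\E P'\to\E P$ as $\eta\to0$, by Lemma~\ref{lem:fast} and dominated convergence.
\end{proof}

\subsection{Analytical bounds}

Suppose that there are exactly $n$ slow bidders and that $v$ is lognormal, as in \citet{PR}. As $r\to0$ the guarantee becomes
\[
\frac{n-1}{n-1+a}\,\exp\left(-\frac{\sigma^2}{2(a+1)}\right)v_0 .
\]
Two slow bidders are therefore enough to prevent unraveling. The table shows revenue as a fraction of $v_0$, rounded down, for $\sigma=1/2$, $p=1$ and a vanishing reserve. The sealed-bid row uses \citet[Theorem 2 and Corollary 1]{MPR}.

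\begin{center}
\begin{tabular}{lccccc}
\toprule
Slow bidders & 2 & 5 & 20 & 100 & 1000\\
\midrule
Open English auction & 0 & 0 & 0 & 0 & 0\\
Sealed first-price auction & 0.72 & 0.72 & 0.72 & 0.72 & 0.72\\
Open ticket auction, at least & 0.46 & 0.75 & 0.89 & 0.94 & 0.97\\
\quad with exponent $a$ & 1 & 1 & 1 & 3 & 10\\
\bottomrule
\end{tabular}
\end{center}

For general distributions we have the following bound.

\begin{proposition}\label{prop:rate}
If $N$ equals $n$, or is Poisson with mean $n$, then every equilibrium of the ticket auction satisfies
\[
L\leq\left(\frac Ha+\frac{2a+3}{n}\right)v_0+r .
\]
\end{proposition}

\begin{proof}
We may assume that $n>2a+3$, since $L\leq v_0$. Jensen's inequality under the probability measure with density $v/v_0$ gives $\E(v/v_0)^\rho\geq e^{-H/(a+1)}$. So $\|v\|_\rho\geq v_0e^{-H/a}$, and it suffices to show that $\|A\|_\rho\geq n-3$ and $\|A+a\|_a\leq n+2a$.

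Both are clear when $N=n$. In the Poisson case, $\E A\geq n-1$ and $\operatorname{Var}A\leq n$. By H\"older's inequality,
\[
\|A\|_\rho\geq\|A\|_{1/2}\geq\frac{(\E A)^3}{\E A^2}\geq\E A-\frac{\operatorname{Var}A}{\E A}\geq n-3 .
\]
With $s=a/n\leq1/2$ we also have $\E(N/n)^a\leq\E e^{s(N-n)}=e^{n(e^s-1-s)}\leq e^{0.6ns^2}$. Hence $\|N\|_a\leq ne^{0.6s}\leq n+a$, and $\|A+a\|_a\leq n+2a$.
\end{proof}

The choice $a=\sqrt n$ and $r=1/n$ requires no knowledge of $p$ or of the distribution of $v$, and gives $L=O(1/\sqrt n)$. In the lognormal case, a seller who knows $\sigma$ can take $a=\max\{1,\sigma\sqrt n/2\}$ and obtain
\begin{equation}\label{eq:lognormal}
L\leq\left(\frac{2\sigma}{\sqrt n}+\frac5n\right)v_0+r .
\end{equation}

The fast bidder's expected profit is at most $L$, because slow bidders can always stay out. Its market share is small as well. If it wins with probability $f>0$, then either $P=r$, or $f=1-x$ and \eqref{eq:foc} vanishes. In both cases $Pf\leq r+v/a$. So $\E[vf]\leq L+r+v_0/a$, and with $a=\sqrt n$ and $r=1/n$ the fast bidder wins an $O(1/\sqrt n)$ share of blocks by value.

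\section{Many Fast Bidders}\label{sec:many}

The argument above used the best response of a single fast bidder. In practice several fast builders revise their bids repeatedly, draw inferences from the bids they see, and meet again twelve seconds later. We now give a guarantee that does not require solving their game. The model is as follows:
\begin{enumerate}
\item Nature draws a state $\xi$. It determines $v$, together with the fast bidders' signals, revision opportunities and coin tosses.
\item Slow bidders have private types $t$ in a finite set. Given $\xi$, the numbers $N_t$ of each type are independent and Poisson with means $n_t(\xi)$. Each mean is either $0$ or at least $n$, and their sum is a positive constant.
\item Each slow bidder, knowing only its type, submits a finite and possibly empty list $b$ of positive orders, with total $q(b)$.
\item The fast bidders' total order is an \emph{arbitrary} measurable function of $\xi$ and the pooled, anonymous collection of slow orders.
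\end{enumerate}
With one type and $n_t\equiv n$, the slow side is the Poisson case of Section~\ref{sec:one}. The last item covers any strategy profile, optimal or not, in any bidding game among the fast bidders.

Discard types that never occur, and let $\E_t$ denote expectation after reweighting by $n_t(\xi)/\E n_t(\xi)$. In a Poisson game, a bidder of type $t$ regards the state and the \emph{other} bidders as distributed according to $\E_t$ \citep{Myerson}. Because $\sum_t n_t(\xi)$ is constant, $\E$ is a weighted average of the $\E_t$.

Let $G_t(b)$ be the expectation of $g$ under $\E_t$ when the list $b$ is added to the slow orders, taking account of the fast bidders' reaction. In particular, $G_t(\emptyset)=\E_t g$. In this section an \emph{equilibrium} consists of a mixed strategy $\mu_t$ for each type, concentrated on maximizers of $q(b)G_t(b)$, such that $\E P<\infty$.

One kind of behavior must be excluded. Suppose that a fast bidder threatens to push the price above $v$ if it sees any slow order at all, and otherwise buys the object at the reserve. Then nobody enters, and revenue is $r$. Call an equilibrium \emph{blockaded} if, for some type $t$,
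\[
G_t(\emptyset)>0\quad\text{and yet}\quad G_t(b)\leq0\ \text{ for every nonempty }b .
\]
That is, tickets are profitable, but ordering even a speck of one makes them unprofitable. This requires a discontinuous reaction, so Lemma~\ref{lem:fast} rules it out in the candlestick model. Any limit on the precision of the following kind also rules it out, whatever the fast bidders' strategies.

\begin{observation}
Suppose that the fast bidders' total order is bounded by a constant. Suppose also that they learn about slow orders only from finitely many readings of the running total, rounded down to a multiple of some $\varepsilon>0$. Then no equilibrium is blockaded.
\end{observation}

\begin{proof}
Fix the state and the slow orders, and add one order of size $q$. Rounding down is right-continuous. So by induction, for small enough $q$, all the readings and all the fast orders are unchanged. Thus $g$ converges to its original value as $q\to0$. If $B$ bounds the fast orders and $q\leq1$, then $|g|\leq v+r(Q+B+1)^a$, which is integrable because $rQ^a\leq P$. Hence $G_t(\{q\})\to G_t(\emptyset)$.
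\end{proof}

This continuity does not let us use first-order conditions, since a reaction can be continuous and still arbitrarily steep. Instead we let a bidder submit two independent draws from its own equilibrium strategy. To the fast bidders, this looks like a slightly higher turnout.

\begin{lemma}\label{lem:double}
In an equilibrium that is not blockaded, each type $t$ satisfies $\E_t[\omega_t g]\leq0$, where either
\[
\omega_t\equiv1\qquad\text{or}\qquad\omega_t=\frac{2N_t(N_t-1)}{n_t(\xi)^2}-\frac{N_t}{n_t(\xi)} .
\]
\end{lemma}

\begin{proof}
Let $u\geq0$ be the equilibrium payoff of type $t$. If $u=0$, then $G_t(b)\leq0$ for every nonempty $b$. As there is no blockade, $\E_tg\leq0$.

Suppose that $u>0$, and draw $b$ and $b'$ independently from $\mu_t$. Almost surely both are nonempty, with $G_t(b)=u/q(b)$ and $G_t(b')=u/q(b')$. Submitting both lists cannot earn more than $u$, so
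\[
G_t(b+b')\leq\frac{u}{q(b)+q(b')}\leq\frac{G_t(b)+G_t(b')}{4}.
\]
Now average over $b$ and $b'$. Adding one independent draw from $\mu_t$ shifts the Poisson count $N_t$ by one, which reweights the distribution of outcomes by $N_t/n_t$. Adding two reweights it by $N_t(N_t-1)/n_t^2$. Therefore
\[
\E_t\left[\frac{N_t(N_t-1)}{n_t^2}\,g\right]\leq\frac12\,\E_t\left[\frac{N_t}{n_t}\,g\right].
\]
Both sides are finite by H\"older's inequality, because $|g|\leq v+r^{1/a}P^{1-1/a}$ and each conditional moment of $N_t/n_t$ given $\xi$ is bounded.
\end{proof}

The weight in Lemma~\ref{lem:double} is close to one when turnout is large.

\begin{lemma}\label{lem:poisson}
Let $K$ be Poisson with mean $m\geq9a^2$, where $a\geq2$, and let $\omega=2K(K-1)/m^2-K/m$. Then
\[
\E\omega=1,\qquad\E\omega^-\leq e^{-m/7},\qquad\E(\omega^+)^a\leq1+7a^2/m .
\]
\end{lemma}

\begin{proof}
The first claim follows from $\E K(K-1)=m^2$. For the second, $\omega\geq-(m+2)^2/(8m^2)\geq-1/2$, and $\omega<0$ requires $K<1+m/2$. That event has probability at most $\E\,2^{1+m/2-K}=2e^{-m(1-\log2)/2}\leq2e^{-m/7}$.

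For the third, put $y=K/m-1$. If $\omega>0$, then $\omega\leq(1+y)(1+2y)$ and both factors are positive. So $\omega^+\leq e^{3y}$. With $s=3a/m\leq1/6$,
\[
\E(\omega^+)^a\leq e^{m(e^s-1-s)}\leq e^{5ms^2/9}=e^{5a^2/m}\leq1+7a^2/m,
\]
where the last step uses $5a^2/m\leq5/9$.
\end{proof}

\begin{theorem}\label{thm:many}
Let $2\leq a\leq\sqrt n/3$. In the model of this section, whatever the behavior of the fast bidders, every equilibrium of the ticket auction that is not blockaded satisfies
\[
L\leq\left(\frac{H+7a^2/n}{a-1}+\Bigl(\frac{v_0}{r}\Bigr)^{1/a}e^{-n/7}\right)v_0+r .
\]
In particular, $a=\sqrt n/3$ and $r=1/n$ give $L=O(1/\sqrt n)$, with a constant that depends only on $v_0$ and $H$.
\end{theorem}

\begin{proof}
Measure $v$, $P$ and $r$ in units of $v_0$, and let $\theta=1/a$. The tangent line at $P$ to the concave function $v\mapsto v^{1-\theta}$ gives
\[
v^{1-\theta}\leq P^{1-\theta}+(1-\theta)(v-P)P^{-\theta}=P^{1-\theta}+(1-\theta)r^{-\theta}g .
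\]
Fix a type $t$ and multiply by $\omega_t^+$. Young's inequality, applied to $\omega_t^+P^{1-\theta}$, yields
\begin{equation}\label{eq:young}
\omega_t^+v^{1-\theta}\leq\theta(\omega_t^+)^a+(1-\theta)\bigl(P+r^{-\theta}\omega_t^+g\bigr).
\end{equation}
Apply Lemma~\ref{lem:poisson} conditionally on $\xi$, with $m=n_t(\xi)\geq n$; its conclusions are trivial if $\omega_t\equiv1$. We obtain $\E_t[\omega_t^+v^{1-\theta}]\geq\E_tv^{1-\theta}$ and $\E_t(\omega_t^+)^a\leq1+7a^2/n$. By Lemma~\ref{lem:double} and $g\leq v$, we also obtain
\[
\E_t[\omega_t^+g]\leq\E_t[\omega_t^-g]\leq e^{-n/7}\,\E_tv .
\]
Take $\E_t$ in \eqref{eq:young}, insert these three bounds, and average over types:
\[
\E v^{1-\theta}\leq\theta\left(1+\frac{7a^2}{n}\right)+(1-\theta)\bigl(\E P+r^{-\theta}e^{-n/7}\bigr).
\]
Since $v^{1-\theta}\geq v(1-\theta\log v)$, the left side is at least $1-\theta H$. Rearranging,
\[
1-\E P\leq\frac{H+7a^2/n}{a-1}+r^{-\theta}e^{-n/7}.
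\]
The result follows because revenue is at least $\E P-r$.
\end{proof}

We do not claim that an equilibrium exists for every conceivable behavior of the fast bidders. Observation~\ref{obs:exist} provides one in the candlestick model.

\section{General Mechanisms}\label{sec:general}

Could a more elaborate mechanism do substantially better? We return to the model of Section~\ref{sec:one}, with $N$ Poisson with mean $n$. The seller may now know $n$, $p$ and the distribution of $v$, and may choose the equilibrium. A \emph{permissionless mechanism} is a one-round mechanism of the following form:
\begin{enumerate}
\item Each bidder sends a finite, possibly empty, list of messages from an arbitrary standard Borel space.
\item A measurable rule assigns to each message a winning probability and an expected payment. The rule is symmetric in the messages. A bidder receives the sum over its own messages.
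\item The winning probabilities sum to at most one, and the payments sum to at least zero.
\end{enumerate}
The fast bidder's strategy depends on $v$ and the pooled slow messages. Equilibrium is as in Section~\ref{sec:one}, and requires the sum of the absolute payments to have finite expectation.

Symmetry expresses the seller's inability to tell bidders apart: a slow message sent early and a fast message sent late arrive together. The class allows reserve prices, entry fees, rebates, withholding the object, and asking bidders to report $v$. It contains the ticket auction.

\subsection{An Impossibility Result}

Fix a mechanism and an equilibrium. Describe the fast bidder by $\tau=(v',o)$, where $v'$ is the value and $o\in\{0,1\}$ records whether it gets to bid. Conditional on $N=m$ and on $\tau$, let $u(m,\tau)\geq0$ be its expected payoff, $w(m,\tau)$ the slow bidders' total expected payoff, and $z(m,\tau)$ the probability of sale.

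\begin{lemma}\label{lem:clone}
For $m\geq k\geq1$, almost every $\tau=(v',o)$, and every $v\geq v'$,
\[
u\bigl(m-k,(v,1)\bigr)\geq\frac km\bigl[w(m,\tau)+z(m,\tau)(v-v')\bigr]^+ .
\]
\end{lemma}

\begin{proof}
Suppose that there are $m-k$ slow bidders and the value is $v$. The fast bidder can draw $k$ independent lists from the slow bidders' strategy and send them. It can then add what $\tau$ would send in response to all $m$ lists, which is nothing if $o=0$. The mechanism now sees the same distribution of messages as under $(m,\tau)$.

Write $z=X+Y$, where $X$ and $Y$ are the winning probabilities of the fast and slow bidders under $(m,\tau)$. The $m$ lists are exchangeable, so the deviation earns
\[
u(m,\tau)+X(v-v')+\frac km\bigl[w(m,\tau)+Y(v-v')\bigr].
\]
This is at least $(k/m)[w+z(v-v')]$. The fast bidder can also earn zero by sending nothing.
\end{proof}

To measure the uncertainty in the value, let $v$ and $v'$ be independent draws and define
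\[
D=\min\{(v-v')^+,\,v'\},\qquad\gamma=\E D,\qquad\Lambda=\log(4v_0/\gamma).
\]
If $v$ is not constant, then $0<\gamma\leq v_0$ and $\Lambda>1$.

\begin{theorem}\label{thm:lower}
Suppose that $v$ is not constant and that $N$ is Poisson with mean $n\geq8\Lambda$. Every equilibrium of every permissionless mechanism satisfies
\[
L\geq\frac{p\,\gamma}{32\sqrt{n\Lambda}} .
\]
\end{theorem}

\begin{proof}
We first choose a number of false identities that the noise in turnout can conceal. Let $\pi$ be the Poisson mass function, and put
\[
y=\sqrt{2n\Lambda},\qquad\kappa=\tfrac14\sqrt{n/\Lambda},\qquad k=\lceil\kappa\rceil .
\]
Since $n\geq8\Lambda$, we have $n-y\geq n/2\geq k$. For every $m\geq n-y$, Bernoulli's inequality gives
\begin{equation}\label{eq:ratio}
\frac km\cdot\frac{\pi(m-k)}{\pi(m)}=\frac kn\prod_{i=1}^{k-1}\frac{m-i}{n}\geq\frac\kappa n\left(1-\frac{\kappa(y+\kappa)}{n}\right)\geq\frac1{8\sqrt{n\Lambda}}=:\ell,
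\end{equation}
because $\kappa(y+\kappa)/n=\sqrt2/4+1/(16\Lambda)<1/2$. Let $I$ be the indicator of $\{N\geq n-y\}$. The Chernoff bound for the lower tail of a Poisson variable gives
\[
\delta:=\Prob[I=0]\leq e^{-y^2/(2n)}=\frac{\gamma}{4v_0}.
\]

Let $U$ be the fast bidder's expected payoff conditional on getting to bid. Below, $w$ and $z$ are evaluated at $(N,\tau)$ with its true distribution. Multiply Lemma~\ref{lem:clone} by $\pi(m-k)$, sum over $m\geq n-y$, and use \eqref{eq:ratio}. Taking $v=v'$ and averaging over $\tau$ gives
\[
U\geq\ell\,\E[Iw^+].
\]
Taking $v$ independent of $(N,\tau)$ instead, and using $u\geq0$ when $v<v'$, gives
\[
U\geq\ell\,\E\bigl[I\bigl(z(v-v')^+-w^-\bigr)\bigr].
\]
Add the two inequalities. Since $z(v-v')^+\geq zD\geq D-(1-z)v'$,
\[
\frac{2U}{\ell}\geq\E[Iw]+(1-\delta)\gamma-\E[(1-z)v'].
\]

Slow bidders can stay out, so $\E w\geq0$. Total payments are nonnegative and $u\geq0$, so $w\leq v'$. Together these give $\E[Iw]\geq-\delta v_0$. Hence
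\[
\frac{2U}{\ell}+\E[(1-z)v']\geq\gamma-2\delta v_0\geq\frac\gamma2 .
\]
Finally, the seller loses what the bidders gain and what goes unsold:
\[
L=pU+\E w+\E[(1-z)v'].
\]
Since $p\ell/2\leq1$, it follows that $L\geq(p\ell/2)(\gamma/2)$, as claimed.
\end{proof}

\begin{corollary}
Suppose that $p>0$, that $v$ is not constant, and that turnout is Poisson with mean $n$. Let $L^*(n)$ be the infimum of the loss over all permissionless mechanisms and their equilibria. Then $L^*(n)=\Theta(1/\sqrt n)$, and the ticket auction with $a=\sqrt n$ and $r=1/n$ attains this rate in every equilibrium. If $v$ is lognormal with $\sigma\leq1$, then
\[
\frac{p\,\sigma}{416\sqrt{\log(52/\sigma)}}\leq\liminf_{n\to\infty}\frac{\sqrt n\,L^*(n)}{v_0}\leq\limsup_{n\to\infty}\frac{\sqrt n\,L^*(n)}{v_0}\leq2\sigma .
\]
\end{corollary}

\begin{proof}
Combine Observation~\ref{obs:exist}, Proposition~\ref{prop:rate}, inequality \eqref{eq:lognormal} and Theorem~\ref{thm:lower}. In the lognormal case, $D\geq\sigma v'$ on the event $\log(v/v')\geq\sigma$. With $\Phi$ the standard normal distribution function, this gives $\gamma\geq\sigma v_0\,\Phi(-(1+\sigma)/\sqrt2)\geq\sigma v_0/13$.
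\end{proof}

\subsection{A Two-Point Example}

The logarithm in Theorem~\ref{thm:lower} cannot be removed. Let $p=1$, and let $v$ equal $1-\sigma$ or $1+\sigma$ with equal probability, where $\sigma\leq1/3$. Then $\gamma=\sigma/2$. Let $m_0$ be the least integer with $\Prob[N<m_0]\geq\sigma$. Consider the mechanism that awards the object to a uniformly random message, at price $0$ if there are at most $m_0$ messages and at price $C$ otherwise.

If $C\geq1+\sigma$, it is optimal for the fast bidder to top the count up to $m_0$ when it is lower, and otherwise to stay out. With $m$ slow messages, each of them then earns $\phi(m)=1/m_0$ if $m\leq m_0$, and $\phi(m)=-(C-1)/m$ otherwise. Choose $C$ so that $\E\phi(N+1)=0$. This forces $C-1\geq\Prob[N<m_0]\geq\sigma$, as required. For $j\geq1$, the likelihood ratio of $N+j$ to $N+1$ is nondecreasing, and $\phi$ changes sign once, from positive to negative. So $\E\phi(N+j)\leq0$, and it is an equilibrium for each slow bidder to send one message.

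The loss is the fast bidder's profit, $\E(1-N/m_0)^+$. Define $c>0$ by $\Phi(-c)=\sigma$. By the central limit theorem and uniform integrability,
\[
\sqrt n\,L\to\int_{-\infty}^{-c}\Phi(s)\,ds\leq\frac\sigma c .
\]
As $\sigma\to0$ we have $c\sim\sqrt{2\log(1/\sigma)}$. So this mechanism matches Theorem~\ref{thm:lower} up to a constant factor.

\section{Conclusion}

Public bids and unequal latency do not by themselves hand a common-value block to the fastest builder. In the candlestick model with Poisson turnout, the unavoidable cost of a fast bidder is of order $1/\sqrt n$, and an open auction with two parameters achieves that rate. It keeps the rate against any number of fast bidders, unless they can blockade entry.

The results rely on slow bidders who are risk neutral, bid once, participate at no cost, and accept a price that is fixed only at the close. They also rely on the value being common. When builders have private order flow, a lottery will sometimes select the wrong one. How to weigh that inefficiency against the latency rent remains open, as does the case in which slow bidders also have a chance to revise.

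\end{document}
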